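\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\price}{\operatorname{price}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\tp}{\operatorname{top}}

\begin{document}

\title[Hydras of uniform hypergraphs]{Hydras of Uniform Hypergraphs:\\ A Constant-Factor Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The hydra number of a hypergraph is the least number of hyperarcs $B\to v$, with $B$ an edge, that make every vertex reachable from every edge by forward chaining. It equals the minimal number of clauses representing the corresponding key Horn function. For graphs it is easily approximated within a factor of two. For edges of size at most $k$, B\'erczi, Boros, \v{C}epek, Ku\v{c}era and Makino obtained the factor $O(\log k)$.

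We give a polynomial-time algorithm that approximates the hydra number of every $k$-uniform hypergraph within an absolute constant factor, where $k$ is part of the input. For hypergraphs whose edge sizes differ by at most $\Delta$ we obtain the factor $O(\log(\Delta+2))$. We also show that the earlier algorithm can lose a factor $\Omega(\log k/\log\log k)$ on uniform hypergraphs, and that for each fixed $k\ge5$ there is no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.
\end{abstract}

\maketitle

\section{Introduction}

Let $G=(V,E)$ be a hypergraph in which no edge contains another. We refer to its edges as \emph{bodies}. A \emph{hyperarc} $B\to v$ consists of a body $B\in E$ and a \emph{head} $v\in V$. Given a set of hyperarcs, \emph{forward chaining} starts from a set of marked vertices and repeatedly marks the head of a hyperarc whose body is completely marked. The \emph{hydra number} $h(G)$ is the least number of hyperarcs such that forward chaining, started from any body, marks all of $V$.

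Sloan, Stasi and Tur\'an \cite{SST} introduced this parameter for graphs, where it lies between $|E|$ and $2|E|$, and they proposed the hypergraph case as an open direction. For $k$-uniform hypergraphs their argument only locates $h(G)$ between $|E|$ and $k|E|$. We show that it can nevertheless be computed up to a factor that does not depend on $k$.

\subsection{Motivation from propositional logic}

Reading hyperarcs as implications turns the problem into a case of Horn formula minimization. In general that problem is hard to approximate \cite{BDMT}: unless $\mathrm P=\mathrm{NP}$, the minimal number of clauses of a definite Horn function of $n$ variables cannot be approximated within $2^{\log^{1-o(1)}n}$ \cite{BG}. The factor $n-1$ of \cite{HK} was recently improved to $(\frac14+\delta)n$, for every fixed $\delta>0$ \cite{BCM}.

The number of distinct bodies, in contrast, can be minimized efficiently \cite{Maier}. The difficulty therefore lies in choosing the heads. Hydras were proposed in \cite{SST} as a test case for this choice: the bodies are given, and each of them implies all variables. Functions of this kind are called \emph{key Horn functions} \cite{BBCKM}, after the keys of a relational database.

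\subsection{Summary of results}

Our main result is Theorem~\ref{thm:main}: \emph{the hydra number of uniform hypergraphs can be approximated in polynomial time within an absolute constant factor}. The size of the bodies is unrestricted, and the algorithm outputs the hyperarcs. The constant we prove is large, $3\cdot10^5$, and we have not tried to optimize it.

Section~\ref{sect:def} contains the definitions. In Section~\ref{sect:hier} we decompose any solution into a hierarchy of cycles. For uniform hypergraphs we show that a solution pays for the \emph{width} of each of its cycles, even if it traverses the cycle at no cost (Lemma~\ref{lem:width}). This inequality is later applied both to an optimal solution and to the output of the algorithm.

The algorithm is given in Section~\ref{sect:alg}. It maintains a forest and works on geometrically growing scales. On each scale it joins trees when this is cheap, and then considers enlarging their roots. If it enlarges them, the expense is charged to the optimal solution (Section~\ref{sect:active}). It declines only when the forest has many deep branches, and such scales account for at most half of the size of its own output (Section~\ref{sect:idle}).

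In Section~\ref{sect:nonuniform} we deduce the ratio $O(\log(\Delta+2))$ for all key Horn functions, where $\Delta$ is the difference between the largest and the smallest body size. This holds for the number of clauses and for the number of literals. Section~\ref{sect:lower} gives two lower bounds for uniform hypergraphs. Spanning arborescences can be off by a factor $\Omega(\log k/\log\log k)$, and for each fixed $k\ge 5$ the approximation ratio cannot be brought arbitrarily close to $1$ unless $\mathrm P=\mathrm{NP}$.

\medskip
The closest earlier work is that of B\'erczi, Boros, \v{C}epek, Ku\v{c}era and Makino \cite{BBCKM}. For bodies of size at most $k$ they obtain the ratio $\min\{\lceil\log n\rceil+1,\lceil\log k\rceil+2,k\}$ for clauses, and $O(\log k)$ for literals. Their logarithmic bounds use a minimum weight in-arborescence on the bodies. We know of no better published ratio for uniform hypergraphs of large edge size. Ku\v{c}era \cite{Kucera} proved that exact computation is NP-hard already for graphs.

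Lemma~\ref{lem:escape} and the first step of Section~\ref{sect:nonuniform} come from \cite{BBCKM}. We also use three standard techniques: repeated contraction of cycles \cite{Edmonds,FGM}, region growing \cite{GVY}, and the long-path decomposition of a tree \cite{BF}.

\section{The hydra number of a hypergraph}\label{sect:def}

\subsection{The directed hypergraph viewpoint}

Write $n=|V|$ and $m=|E|$. We identify a directed hypergraph $H$ with its set of hyperarcs, all of whose bodies are required to be in $E$. A body \emph{reaches} the vertices marked by forward chaining started from it.

\begin{definition}
$H$ \emph{represents} $G$ if every body reaches all of $V$. The \emph{hydra number} $h=h(G)$ is the minimum of $|H|$ over all $H$ representing $G$.
\end{definition}

For a set $C\subseteq E$ of bodies, let $U(C)$ be their union. Let $W_H(C)$ consist of $U(C)$ and the heads of all hyperarcs of $H$ with body in $C$.

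\begin{lemma}[{cf.\ \cite[Lemma 3]{BBCKM}}]\label{lem:escape}
Let $H$ represent $G$, and let $A\in C\subsetneq E$. There is a body $B\notin C$ such that every vertex of $B\setminus A$ is the head of a hyperarc of $H$ with body in $C$. In particular, $B\subseteq W_H(C)$.
\end{lemma}

\begin{proof}
Run forward chaining from $A$, and stop as soon as some body $B\notin C$ is completely marked. Only hyperarcs with body in $C$ have been used.
\end{proof}

The case $m=1$ is trivial. A vertex lying in no body adds exactly one to $h$, and a vertex lying in all bodies can be deleted without changing $h$. These reductions preserve uniformity and approximation ratios. In Sections~\ref{sect:alg}--\ref{sect:nonuniform} we therefore assume that $m\ge2$ and that there are no such vertices. Every body then needs a hyperarc and every vertex must be a head, so
\begin{equation}\label{eq:trivial}
h\ge\max\{m,n\}.
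\end{equation}

\subsection{The Horn formula viewpoint}

The key Horn function of $G$ is
\[\bigwedge_{B\in E}\ \bigwedge_{v\notin B}(B\to v).\]
Both the number of clauses and the number of literals of an equivalent Horn formula are minimized by formulas whose bodies are exactly the members of $E$ \cite[Lemma 1]{BBCKM}. Hence the minimal number of clauses is $h(G)$. If $G$ is $k$-uniform, the minimal number of literals is $(k+1)h(G)$. We take the list of bodies as the input and use the language of hypergraphs.

\section{Hierarchies of cycles}\label{sect:hier}

Start with the partition of $E$ into singletons, and repeat the following step until one class remains: choose distinct classes $C_1,\dots,C_t$, where $t\ge2$, choose bodies $A_i\in C_i$, and merge the chosen classes. The record of this process is a \emph{hierarchy}, and the classes that occur in it are its \emph{clusters}.

A single step is a \emph{cycle} with \emph{children} $C_i$ and \emph{entry bodies} $A_i$. It has $t$ \emph{links}. The $i$th link has cluster $C_i$, \emph{tail} $A_i$, \emph{target} $A_{i+1}$ and \emph{cost}
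\[c_i=|A_{i+1}\setminus U(C_i)|,\]
with indices taken modulo $t$. The cost of a hierarchy is the total cost of its links. The hierarchy is \emph{supported} by $H$ if $A_{i+1}\subseteq W_H(C_i)$ for every link.

\begin{lemma}\label{lem:hier}
If $H$ represents $G$, then a hierarchy supported by $H$ can be found in polynomial time. Every hierarchy supported by $H$ has cost at most $|H|$.
\end{lemma}

\begin{proof}
As long as there are at least two classes, Lemma~\ref{lem:escape} gives for each class $C$ a body $B\subseteq W_H(C)$ in another class. Let $C$ point to that class. The pointers contain a directed cycle, which we use as the next step.

For the second statement, charge each $v\in A_{i+1}\setminus U(C_i)$ to a hyperarc with head $v$ and body in $C_i$. The clusters containing this body form a chain, and each has at most one link. Every cluster strictly containing $C_i$ has $v$ in its union. So no hyperarc is charged twice.
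\end{proof}

If $G$ is $k$-uniform, the \emph{width} of a cycle $\gamma$ is
\[w(\gamma)=k-|A_1\cap\dots\cap A_t|.\]
Any two entry bodies satisfy $|A_i\setminus A_j|\le w(\gamma)$. A cycle of cost zero can be very wide, but the widths of all cycles together are under control.

\begin{lemma}\label{lem:width}
In a hierarchy of a $k$-uniform hypergraph, the total width of the cycles is at most the cost of the hierarchy.
\end{lemma}

\begin{proof}
Put $\mu(C)=|U(C)|-k$. Let the cycle $\gamma$ merge $C_1,\dots,C_t$ into $C$. The set $Y_i=(U(C_i)\cup A_{i+1})\setminus A_i$ has $\mu(C_i)+c_i$ elements.

A vertex of $U(C)$ that lies in no entry body belongs to some $Y_i$. A vertex that lies in some entry bodies but not in all belongs to some $A_{i+1}\setminus A_i\subseteq Y_i$. Therefore
\[\mu(C)+w(\gamma)=|U(C)|-|A_1\cap\dots\cap A_t|\le\sum_i\bigl(\mu(C_i)+c_i\bigr).\]
Sum this over all cycles. The values of $\mu$ telescope, they vanish on singletons, and $\mu(E)\ge0$.
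\end{proof}

A link is \emph{inside} a cluster $C$ if its cycle produces $C$ or a subset of $C$.

\begin{lemma}\label{lem:order}
Let $C$ be a cluster and $A\in C$. The links inside $C$ can be ordered so that every body in the cluster of a link is either $A$ or the target of an earlier link. Moreover, every body of $C$ is $A$ or the target of one of these links.
\end{lemma}

\begin{proof}
Use induction, the case of singletons being trivial. Number the children of the cycle producing $C$ so that $A\in C_1$. Take the order for $(C_1,A)$, then the first link, then the order for $(C_2,A_2)$, then the second link, and so on.
\end{proof}

\section{An approximation algorithm for uniform hypergraphs}\label{sect:alg}

In Sections~\ref{sect:alg}--\ref{sect:idle} the hypergraph $G$ is $k$-uniform. We prove the following.

\begin{theorem}\label{thm:main}
There is a deterministic polynomial-time algorithm that, given a uniform hypergraph $G$ of any edge size, finds a directed hypergraph representing $G$ with at most $3\cdot10^5\,h(G)$ hyperarcs.
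\end{theorem}

\subsection{Forests of blocks}

The algorithm maintains a set $H$ of hyperarcs, a partition of $E$ into \emph{blocks}, and a rooted forest whose nodes are the blocks. We write $W$ for $W_H$. For a tree $T$, the union of all its bodies is denoted by $U(T)$. Initially $H$ is empty and each body forms a tree by itself. The following properties will always hold.
\begin{enumerate}[(F1)]
\item Every body of a block $D$ reaches $W(D)$.
\item Every non-root block $D$ has a \emph{pointer}, which is a body $P(D)$ in its parent block with $P(D)\subseteq W(D)$.
\item If $D$ is a block of a tree $T$, then $W(D)\subseteq U(T)$. For each $v\in U(T)$, one of the blocks of $T$ with $v\in W(D)$ is an ancestor of all the others. It is denoted by $\tp(v)$.
\end{enumerate}

To \emph{give} a set of vertices to a block $X$ means to add a hyperarc from a fixed body of $X$ to each of these vertices that is not yet in $W(X)$. There are two operations.

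\smallskip
\emph{Entering a body $B$.} Let $X$ be the root of the tree containing $B$. Give $B$ to $X$, and merge all blocks on the path from the block of $B$ to $X$ into a new root. If $B\in X$, nothing happens.

\smallskip
\emph{Attaching a tree $T$ to a body $P$ of another tree $T'$.} Let $X$ and $X'$ be the two roots. Give $P$ to $X$, and give $(U(T)\cap U(T'))\setminus P$ to $X'$. The hyperarcs added for $X'$ are called \emph{repairs}. Make $X$ a child of the block containing $P$, with pointer $P$.

\smallskip
Entering closes a cycle through the merged blocks, so it preserves (F1). It preserves (F3) because $\tp(v)$ either is merged into the root or is unaffected. Attaching preserves (F3) for the following reason. If $v\in P$, its top in $T'$ becomes an ancestor of all of $T$. Any other vertex common to the two trees gets $X'$ as its top. The remaining conditions are immediate. Note that a non-root block does not change until it is merged into a root.

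\begin{lemma}\label{lem:repair}
In any sequence of operations, the number of repairs is at most the number of other hyperarcs added by the attachments.
\end{lemma}

\begin{proof}
The sum of $|U(T)|-k$ over all trees is initially zero and is never negative. Entering does not change it. An attachment changes it by
\[k-|U(T)\cap U(T')|=|P\setminus U(T)|-|(U(T)\cap U(T'))\setminus P|.\]
The first term on the right is at most $|P\setminus W(X)|$. The second is at least the number of repairs.
\end{proof}

\subsection{Prices}

A \emph{plan} is a sequence of entering operations, and its \emph{price} is the number of hyperarcs it would add. A plan \emph{collects} the bodies and blocks that lie in root blocks after it. For $S\subseteq E$, let $\price(S)$ be the least price of a plan collecting $S$. Put
\[S_d=\{B\in E:\price(\{B\})\le d\}.\]
This is a union of blocks that contains the roots and is closed under taking parents.

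After a plan, the set $W$ of a root is the union of the sets $W(D)$ over the original blocks $D$ merged into it. Hence a plan does not become more expensive if another plan is carried out first.

An \emph{exit} is a plan within one tree followed by an attachment of that tree. Its price is the number of hyperarcs added, not counting repairs.

Let $D$ be a non-root block, and suppose that its parent has been collected but $D$ has not. The \emph{depth} of $D$ is the least $x$ such that each single body in the subtree of $D$ can then be collected at price at most $x$. The next proof shows that this does not depend on what else has been collected.

\begin{lemma}\label{lem:dp}
Prices of sets, depths of blocks, cheapest plans collecting a given set, and a cheapest exit can all be computed in polynomial time.
\end{lemma}

\begin{proof}
By (F3), a vertex $v$ of a tree belongs to the set $W$ of the root exactly when $\tp(v)$ has been collected. Suppose that $B$ is entered, and let $D$ be the highest uncollected block on its path to the root. For $v\in B$, the block $\tp(v)$ lies on this path. So the price of the operation is the number $c(B,D)$ of vertices of $B$ whose top lies on the path from the block of $B$ to $D$. This depends only on $B$ and $D$.

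Assign penalties $\pi(D)\in[0,\infty]$ to the non-root blocks. We minimize the price of a plan plus the penalties of the blocks it leaves uncollected. Let $g(D)$ be the optimum for the subtree of $D$, given that the parent of $D$ has been collected. Then $g(D)$ is the smaller of the total penalty of this subtree and
\[\min_B\Bigl(c(B,D)+\sum_{D'}g(D')\Bigr).\]
Here $B$ ranges over the bodies of the subtree, and $D'$ ranges over the blocks that are off the path from $B$ to $D$ and have their parent on it. This recurrence can be evaluated from the leaves up.

Penalties $0$ and $\infty$ yield prices and depths. For exits from $T$ to a body $P$, let $\pi(D)$ be the number of vertices of $P\cap U(T)$ with top $D$, and add $|P\setminus U(T)|$ to the optimum.
\end{proof}

The depth of a non-root block is at least the depth of each of its children. Let $a(\rho)$ be the number of non-root blocks of depth greater than $\rho$ that have no child of depth greater than $\rho$.

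\begin{lemma}\label{lem:net}
For $d\ge0$ and $\rho>0$ there is a plan of price at most $d\,a(\rho)$ after which each single body of $S_d$ can be collected at price at most $\rho$.
\end{lemma}

\begin{proof}
Consider the non-root blocks contained in $S_d$ that have depth greater than $\rho$. The lowest among them are pairwise incomparable, so there are at most $a(\rho)$ of these. Collect each at price at most $d$. If $B\in S_d$ is still uncollected, then the highest uncollected block on its path lies in $S_d$ and so has depth at most $\rho$.
\end{proof}

\subsection{The phases}

Let $\kappa=1300$. The algorithm runs in phases $r=1,2,4,\dots$, each consisting of two steps.

\medskip
\emph{Step 1.} While there is an exit of price at most $10r$, carry it out. If only one tree remains, give $V$ to its root and output $H$.

\medskip
\emph{Step 2.} Let $s=s_r\ge2$ be the number of trees, and put
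\[d_j=10r-8r/2^j,\qquad \rho_j=r/4^j.\]
For $j=0,1,2,\dots$ do the following.
\begin{enumerate}[(a)]
\item If $\price(S_{d_j})\le 11\kappa\,16^j\,rs$, carry out a cheapest plan collecting $S_{d_j}$ and end the phase. Such a phase is \emph{active}.
\item Otherwise, if $a(\rho_j)>\kappa\,16^j s$, end the phase without further changes. Such a phase is \emph{idle}.
\end{enumerate}

\medskip
Every set has price at most $mk$, so Step~2 ends after $O(\log (mk))$ values of $j$. If there are two trees, there is an exit of price at most $k$. Hence the algorithm stops by the first phase with $10r\ge k$. By Lemma~\ref{lem:dp} it runs in polynomial time, and by (F1) and (F2) its output represents $G$.

\section{Active phases}\label{sect:active}

By Lemma~\ref{lem:hier} we can fix a hierarchy of cost at most $h$. Throughout this section, clusters, cycles and links belong to this hierarchy, while blocks and trees belong to the algorithm.

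Links and cycles are called \emph{objects}. The \emph{size} $|o|$ of an object is its cost if it is a link and its width if it is a cycle. By Lemma~\ref{lem:width} the sizes sum to at most $2h$. A link is \emph{settled} if its tail and target lie in the same block. A cycle is settled if all its entry bodies lie in the same block. Settled objects remain settled.

Define the budget of phase $r$ by
\[R_r=\sum_{\substack{o\text{ becomes settled}\\ \text{in Step 2 of phase }r}}|o|\ +\ \sum_{o}\min\{r,|o|^2/r\}.\]
For every $x\ge0$, the sum of $\min\{r,x^2/r\}$ over all powers of two $r$ is at most $4x$. Thus
\begin{equation}\label{eq:budget}
\sum_r R_r\le10h.
\end{equation}

Now fix a phase $r$. All notions below refer to the state at the beginning of its Step~2. As no exit of price at most $10r$ is left, we have the following fact.
\begin{quote}
$(*)$ Suppose that a plan of price at most $x$ within a tree $T$ produces the root $X$. Every body $B$ with $x+|B\setminus W(X)|\le10r$ belongs to $T$, and hence can be entered next.
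\end{quote}

The \emph{residual cost} of a link is $0$ if the link is settled, and its cost otherwise. If the cluster of a link is contained in a root $X$, then the residual cost bounds the number of vertices of its target outside $W(X)$. Let $\res(C)$ be the total residual cost of the links inside the cluster $C$.

A set of bodies is \emph{$x$-near} if it lies in one tree and has price at most $x$. A link is $x$-near if its cluster is.

\begin{lemma}\label{lem:run}
Suppose that a plan of price at most $x$ collects a body $A$ of a tree $T$, and let $C$ be a cluster containing $A$.
\begin{enumerate}[i.]
\item If $x+\res(C)\le10r$, then $C$ lies in $T$, and it can be collected at additional price at most $\res(C)$.
\item Let $\res(C)\ge\rho>0$ and $x+\rho\le10r$. Then the sum of $\min\{|o|,\rho\}$ over the unsettled $(x+\rho)$-near links $o$ inside $C$ whose clusters lie in $T$ is at least $\rho$.
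\end{enumerate}
\end{lemma}

\begin{proof}
Enter the targets of the links inside $C$ in the order given by Lemma~\ref{lem:order}. The cluster of each link has been collected when its turn comes, so each operation costs at most the residual cost of the link. By $(*)$ we stay in $T$ while the total price is at most $10r$. This proves (i).

For (ii), take the shortest initial part of the order with residual cost at least $\rho$. The clusters of all its links are collected at total price less than $x+\rho$.
\end{proof}

Since there are at least two trees, part (i) with $A$ in a root gives
\begin{equation}\label{eq:E}
\res(E)>10r.
\end{equation}

The main step is to bound the price of $S_d$ by the part of the hierarchy that lies close to $S_d$.

\begin{lemma}\label{lem:cover}
Let $d\ge0$, $\rho>0$ and $d+3\rho\le10r$. Let $L$ be the sum of $\min\{|o|,\rho\}$ over the unsettled $(d+3\rho)$-near links. Let $M$ be the same sum over the unsettled cycles having an entry body in $S_{d+3\rho}$. Then
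\[\price(S_d)\le d\,a(\rho)+3\rho+18L+6M.\]
\end{lemma}

\begin{proof}
Call a cluster $C$ \emph{light} if $\res(C)<\rho$, and \emph{heavy} otherwise. Singletons are light, and $E$ is heavy by \eqref{eq:E}.

\medskip
\emph{Step 1: an auxiliary digraph.} The maximal light clusters partition $E$. They are the nodes of a digraph $\Gamma$. For every cycle $\gamma$ that produces a heavy cluster, and every link of $\gamma$, put an arc from the node containing the tail to the node containing the target. The \emph{length} of this arc is
\begin{itemize}
\item $0$, if the link is settled;
\item the cost of the link, if it is unsettled and its cluster is light;
\item $w(\gamma)$, if it is unsettled and its cluster is heavy.
\end{itemize}
In the second case the cluster of the link is itself the initial node of the arc. In all three cases, if the initial node is contained in a root $X$, then the length bounds the number of vertices of the target outside $W(X)$.

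The digraph $\Gamma$ arises from isolated nodes by repeatedly adding a directed cycle through distinct components. So it is a connected Eulerian cactus, and any two nodes are separated by a cut consisting of two arcs.

\medskip
\emph{Step 2: cutting an Euler tour.} Write an Euler tour of $\Gamma$ as a sequence of \emph{items}, which are alternately visits to nodes and arcs. An arc has as its weight the minimum of its length and $\rho$. The first and the last visit to a node $C$ have weight $\res(C)$. All other visits have weight $0$.

Scan the sequence until a visit to a node meeting $S_d$ is found. Start a \emph{segment} there, and extend it as long as its total weight stays below $\rho$. The next item, if there is one, is the \emph{stopper} of the segment. Resume the scan at the stopper. Segments are nonempty because visits have weight below $\rho$. Every node meeting $S_d$ is visited in some segment.

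Consider one segment. At most one node visited in it has both its first and its last visit outside it. Indeed, two such nodes would both be visited before, during and after the segment, so the tour would cross a two-arc cut separating them at least three times. It follows that the lengths of the arcs of the segment and the residual costs of its distinct nodes sum to less than $2\rho$.

Let $B\in S_d$ belong to the first node of the segment. Collect $B$ at price at most $d$, and then follow the segment, collecting nodes by Lemma~\ref{lem:run}(i) and entering the targets of arcs. By $(*)$ we stay in the tree of $B$, and the additional price is less than $2\rho$. This bound on the additional price holds no matter how $B$ was collected.

Hence every arc that lies in a segment or is a stopper leaves a $(d+2\rho)$-near node. Every visit that lies in a segment or is a stopper is to a $(d+3\rho)$-near node; for stoppers, apply Lemma~\ref{lem:run}(i) once more. Let $\Omega$ be the total weight of all arcs leaving $(d+2\rho)$-near nodes and all visits to $(d+3\rho)$-near nodes.

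A segment together with its stopper has weight at least $\rho$. Only the last segment can lack a stopper, and each item is counted at most twice. So there are at most $1+2\Omega/\rho$ segments. After the plan of Lemma~\ref{lem:net}, the nodes of any segment can be collected at price at most $\rho+2\rho$. Therefore
\begin{equation}\label{eq:omega}
\price(S_d)\le d\,a(\rho)+3\rho+6\Omega.
\end{equation}

\medskip
\emph{Step 3: bounding $\Omega$.} The links inside a $(d+3\rho)$-near node are $(d+3\rho)$-near, and their residual costs are below $\rho$. The links of the arcs counted in $\Omega$ that have light clusters are $(d+3\rho)$-near too, and they lie inside no node. Thus the visits and these arcs together contribute at most $2L$.

The remaining arcs of positive weight come from unsettled links with a heavy cluster and a tail in $S_{d+2\rho}$. Their cycles are unsettled. Choose one such arc from each cycle that has any. The chosen arcs contribute at most $M$.

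To count the others, observe that the heavy clusters meeting $S_{d+2\rho}$ form a rooted tree under inclusion. A cluster with $t\ge1$ children in this tree accounts for at most $t-1$ unchosen arcs. So the number of unchosen arcs is at most the number of leaves. The leaves are disjoint clusters, and by Lemma~\ref{lem:run}(ii) the links inside each of them contribute at least $\rho$ to $L$. Hence the unchosen arcs have total weight at most $L$.

We obtain $\Omega\le3L+M$, and the lemma follows from \eqref{eq:omega}.
\end{proof}

\begin{proposition}\label{prop:active}
If phase $r$ is active, then $rs_r\le R_r$, and its Step~2 adds at most $11\kappa R_r$ hyperarcs.
\end{proposition}

\begin{proof}
For each of the $s$ roots, apply Lemma~\ref{lem:run}(ii) with $A$ in that root, $C=E$, $x=0$ and $\rho=r$. This is possible by \eqref{eq:E}. Different trees yield different links. So the sum of $\min\{|o|,r\}$ over the unsettled $r$-near links is at least $rs$.

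An active phase collects $S_{d_0}=S_{2r}$. By $(*)$, it therefore settles every $r$-near link of cost at most $r$. A link of larger cost contributes $r$ to the second sum in $R_r$. This proves $rs\le R_r$. It also proves the second claim when the phase ends with $j=0$.

Suppose that it ends with $j=i+1\ge1$. Apply Lemma~\ref{lem:cover} with $d=d_i$ and $\rho=\rho_i$, and put $\sigma=r/2^i$. Note that
\[d+3\rho+\sigma\le d+4\sigma=d_j<10r,\qquad \rho=\sigma^2/r.\]

Let $o$ be an object counted in $L$ or $M$. If $|o|\le\sigma$, then by $(*)$ the tail and target of $o$, or all entry bodies of $o$, lie in one tree and in $S_{d_j}$. So $o$ becomes settled. If $|o|>\sigma$, then its term in $L+M$ is at most $\rho\le\min\{r,|o|^2/r\}$. Thus $L+M\le R_r$.

Neither (a) nor (b) applied at index $i$. Therefore
\[11\kappa\,16^i rs<\price(S_{d_i})\le10r\cdot\kappa\,16^is+3r+18R_r,\]
which gives $(\kappa-3)16^i rs<18R_r$. The number of hyperarcs added is at most
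\[11\kappa\,16^{i+1}rs\le11\kappa\cdot\frac{288}{\kappa-3}\,R_r\le11\kappa R_r.\qedhere\]
\end{proof}

\section{Idle phases and the approximation ratio}\label{sect:idle}

In this section $H$ denotes the final output. For the analysis, extend the run by entering all remaining bodies at the end. This adds no hyperarcs, as the last root has been given all of $V$.

The nontrivial entering operations of the run form a hierarchy supported by $H$. To see this, suppose that entering $B$ merges the path $D_1,\dots,D_t,X$, listed from the bottom up. Regard the operation as a cycle with these children and with entry bodies $B,P(D_1),\dots,P(D_t)$. In this section, cycles always belong to this hierarchy. By Lemmas~\ref{lem:hier} and~\ref{lem:width},
\begin{equation}\label{eq:own}
\sum_\gamma w(\gamma)\le|H|.
\end{equation}
Every non-root block $D$ that occurs during the run is created by one attachment and is merged by one cycle, which we denote by $\gamma(D)$.

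\begin{lemma}\label{lem:branch}
There is a function $b$, depending only on the run as a whole, such that
\[\sum_{\rho\in\{2^i:\,i\in\mathbb Z\}}\rho\,b(\rho)\le8|H|,\]
and such that $a(\rho)\le b(\rho)+2s$ for all $\rho>0$ at every moment at which there are $s$ trees.
\end{lemma}

\begin{proof}
We first define a rooted tree $\mathcal T$ on the set $E$. Each tree of blocks has a \emph{leader}, which is initially its only body. When $T$ is attached to a body $P$ of $T'$, the leader of $T$ becomes a child of $P$ in $\mathcal T$, and the leader of $T'$ leads the union. Blocks are always connected subtrees of $\mathcal T$. The highest body $u(D)$ of a non-root block $D$ is a child of $P(D)$, and distinct attachments give distinct bodies $u(D)$.

Give $u(D)$ the weight $w(\gamma(D))$ if $D$ is the highest or the lowest non-root block of $\gamma(D)$. All other bodies have weight zero. By \eqref{eq:own}, the total weight is at most $2|H|$.

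The \emph{height} of a body is the largest weight of a downward path in $\mathcal T$ starting at it. Partition $\mathcal T$ into downward paths by joining each non-leaf to a child of greatest height. Let $b(\rho)$ be the number of these paths with weight greater than $\rho/2$. A path of weight $\ell$ contributes at most $4\ell$ to the sum in the statement, which proves the first claim. Also, any set of pairwise incomparable bodies of height greater than $\rho/2$ has at most $b(\rho)$ members.

\medskip
Now fix a moment with $s$ trees. Exactly $s-1$ attachments are still to come. Call the non-root blocks they create \emph{future blocks}. The $a(\rho)$ blocks under consideration are pairwise incomparable, so their current subtrees are disjoint. Discard such a block $D$ if either of the following holds.
\begin{enumerate}[(1)]
\item The pointer of a future block lies in the current subtree of $D$.
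\item For some block $D'$ in the current subtree of $D$, the cycle $\gamma(D')$ has a future block among its non-root blocks above $D'$.
\end{enumerate}
Rule (1) discards at most $s-1$ blocks. For rule (2), assign to $D$ the lowest future block above $D'$ on $\gamma(D')$. The blocks of this cycle from $D'$ up to, but excluding, the assigned block form an upward path in the current forest. So if two blocks $D$ received the same future block, their blocks $D'$ would be comparable, which is impossible. Thus rule (2) also discards at most $s-1$ blocks.

By rule (1), the bodies $u(D)$ of the remaining blocks are pairwise incomparable in $\mathcal T$. It suffices to show that each has height greater than $\rho/2$.

Let $D$ be a remaining block. Choose a body $B$ in its subtree that cannot be collected at price at most $\rho$ when the parent of $D$ has been collected. Let $D=D_1,D_2,\dots,D_t$ be the path down to the block of $B$. The block $D_{i+1}$ is not merged earlier than $D_i$. So the path splits into consecutive groups, merged by distinct cycles $\gamma_1,\dots,\gamma_p$ in this order.

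Let $D_i,\dots,D_j$ be the group of $\gamma_l$. The pointer $P(D_i)$ is an entry body of $\gamma_l$, and $D_j$ contains another one. Once the parent of $D_i$ has been collected, entering the latter body collects the whole group at price at most $w(\gamma_l)$. Doing this for one group after another collects $B$. Hence
\[w(\gamma_1)+\dots+w(\gamma_p)>\rho.\]

Let $l\ge2$. When $\gamma_l$ is performed, $D_{i-1}$ has already been merged, so the parent of $D_i$ is a root or a future block. Rule (2) excludes a future block. Thus $D_i$ is the highest non-root block of $\gamma_l$, and $u(D_i)$ has weight $w(\gamma_l)$. These bodies lie on one downward path from $u(D)$. So the height of $u(D)$ is at least $w(\gamma_2)+\dots+w(\gamma_p)$.

Finally, the lowest block of $\gamma_1$ is $D$ or lies below $D$. So the height of $u(D)$ is also at least $w(\gamma_1)$. One of these two lower bounds exceeds $\rho/2$.
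\end{proof}

\begin{proposition}\label{prop:idle}
The sum of $rs_r$ over the idle phases is at most $16|H|/(\kappa-2)$.
\end{proposition}

\begin{proof}
In an idle phase there is a power of two $\rho\le r$ with $a(\rho)>\kappa(r/\rho)^2s_r$. Lemma~\ref{lem:branch} gives $b(\rho)>(\kappa-2)(r/\rho)^2s_r$, that is,
\[(\kappa-2)\,rs_r<\frac\rho r\cdot\rho\,b(\rho).\]
For fixed $\rho$, the sum of $\rho/r$ over the powers of two $r\ge\rho$ is $2$. Now sum over $\rho$ and use Lemma~\ref{lem:branch}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Sigma$ be the sum of $rs_r$ over all phases that reach Step~2. By \eqref{eq:budget} and Propositions~\ref{prop:active} and~\ref{prop:idle},
\[\Sigma\le10h+\frac{16|H|}{\kappa-2}.\]

The first phase carries out fewer than $m$ exits, and phase $r\ge2$ carries out fewer than $s_{r/2}$. So the exits have total price at most $10m+20\Sigma$. By Lemma~\ref{lem:repair}, the same bound holds for the number of repairs. The active phases add at most $110\kappa h$ hyperarcs in Step~2, and giving $V$ to the last root adds at most $n$.

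Using \eqref{eq:trivial}, we get
\[|H|\le20m+40\Sigma+110\kappa h+n\le(421+110\kappa)h+\frac{640}{\kappa-2}\,|H|.\]
For $\kappa=1300$ the last coefficient is below $1/2$, and so $|H|<3\cdot10^5\,h$.
\end{proof}

\section{Bodies of different sizes}\label{sect:nonuniform}

Padding all bodies to a common size can increase the hydra number considerably. We therefore pad only a small set of representative bodies. The \emph{body graph} of \cite{BBCKM} is the complete digraph on $E$ in which the arc $(B,B')$ has weight $|B'\setminus B|$. An arc is realized by the hyperarcs $B\to v$ with $v\in B'\setminus B$. The weights satisfy the triangle inequality.

\begin{theorem}\label{thm:spread}
If the sizes of the bodies of $G$ differ by at most $\Delta$, then a directed hypergraph representing $G$ with $O(\log(\Delta+2))\,h(G)$ hyperarcs can be found in polynomial time.
\end{theorem}

\begin{proof}
Let $k$ be the largest body size. By Theorem~\ref{thm:main} we may assume that the smallest size is $k-\Delta$ with $\Delta\ge1$. Put $\ell=\lceil\log_2\Delta\rceil$.

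\medskip
\emph{Step 1: a forest.} Following \cite[Lemma 6]{BBCKM}, start with the spanning forest of the body graph that has no arcs. In one round, add for each root a cheapest arc to another component, and delete one of the new arcs from each resulting cycle. If there were at least two components, their number is at least halved. By Lemma~\ref{lem:escape}, the new arcs have total weight at most $h$.

After at most $\ell$ rounds we have a forest of weight at most $\ell h$, directed towards at most $\max\{1,m/\Delta\}$ roots.

\medskip
\emph{Step 2: representatives.} Go through the forest from the leaves up. Select a non-root body $B$ if some path of weight at least $\Delta$ ends with the arc leaving $B$ and contains no previously selected body. These paths are arc-disjoint, so at most $\ell h/\Delta$ bodies are selected. Let $E'$ consist of the selected bodies and the roots. Then
\[\Delta(|E'|-1)\le m+\ell h\le(\ell+1)h.\]
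Let $\phi(B)$ be the first member of $E'$ on the path from $B$ to its root. The path from $B$ to $\phi(B)$ has weight less than $\Delta$, so $|\phi(B)\setminus B|<\Delta$.

\medskip
\emph{Step 3: padding.} Add new vertices $z_1,\dots,z_\Delta$. Replace each $B\in E'$ by $B^+=B\cup\{z_i:i\le k-|B|\}$, and drop the other bodies. This gives a $k$-uniform hypergraph $G'$. We claim that
\begin{equation}\label{eq:pad}
h(G')\le h+4\Delta(|E'|-1)+n+\Delta=O(\ell+1)\,h.
\end{equation}

Take an optimal representation of $G$, and replace each hyperarc $B\to v$ by $\phi(B)^+\to v$. Starting from singletons, we merge classes of bodies of $G'$, keeping the property that each member of a class $C$ reaches $W(C)$.

Let $C$ be one of at least two classes. Apply Lemma~\ref{lem:escape} in $G$ to the set of bodies $B$ with $\phi(B)^+\in C$, starting from a member of $E'$ in this set. We get a body $B\subseteq W(C)$ with $\phi(B)^+\notin C$. At most $2\Delta$ vertices of $\phi(B)^+$ are missing from $W(C)$. Let $C$ point to the class of $\phi(B)^+$.

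Choose a directed cycle of pointers, add the missing heads for the classes on it, and merge these classes. Over the whole process at most $2(|E'|-1)$ classes are merged. At the end, at most $n+\Delta$ further hyperarcs make all vertices reachable. This proves \eqref{eq:pad}.

\medskip
Now apply Theorem~\ref{thm:main} to $G'$. Delete the new vertices from all bodies, and discard the hyperarcs that have a new vertex as head. Every body of $E'$ still reaches $V$. Adding the at most $\ell h$ hyperarcs that realize the forest gives a representation of $G$.
\end{proof}

\begin{corollary}
For key Horn functions whose minimal bodies differ in size by at most $\Delta$, the minimal number of clauses and the minimal number of literals can both be approximated within $O(\log(\Delta+2))$ in polynomial time.
\end{corollary}

\begin{proof}
For clauses this is Theorem~\ref{thm:spread}. For literals, let $k$ be the largest body size. If all bodies have size at least $k/2$, the clause lengths are within a factor of two of each other, and the same algorithm works. Otherwise $\Delta>k/2$, and the $O(\log k)$-approximation of \cite{BBCKM} suffices.
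\end{proof}

\begin{problem}
What is the best polynomial-time approximation ratio as a function of the number of distinct body sizes?
\end{problem}

\section{Lower bounds for uniform hypergraphs}\label{sect:lower}

\subsection{Spanning arborescences}

The clause minimization algorithm of \cite{BBCKM} realizes every arc of a spanning in-arborescence of the body graph. The next proposition shows that no algorithm of this kind has a constant ratio on uniform hypergraphs.

\begin{proposition}
For every $q\ge2$ there is a $k$-uniform hypergraph $G$ with $k=q^q$ and $h(G)\le2k$, such that every spanning in-arborescence of its body graph has weight at least $qk/8$. The ratio of these quantities is $\Omega(\log k/\log\log k)$.
\end{proposition}

\begin{proof}
We construct $q^i$-uniform hypergraphs $G_i$ on $2q^i$ vertices. Each has a distinguished body, and a \emph{core} of at least $q^i/2$ vertices contained in all its bodies. The hypergraph $G_0$ has two vertices and one body of size one, which is also its core.

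To form $G_{i+1}$, take disjoint sets $A_1,\dots,A_{q+1}$ of size $q^i$ and a further set $Z$ of size $q^{i+1}-q^i$. For $1\le j\le q$, place a copy of $G_i$ on $A_j\cup A_{j+1}$ with distinguished body $A_j$. Then add $Z$ to every body. The new core is $Z$, and the new distinguished body is $A_1\cup Z$.

Represent each copy optimally, and add hyperarcs from one body of the last copy to the vertices of $A_1$. A body of copy $j$ reaches $A_j\cup A_{j+1}\cup Z$, and thus activates the next copy, in cyclic order. Hence $h(G_{i+1})\le q\,h(G_i)+q^i$. As $h(G_0)=1$, the hypergraph $G=G_q$ satisfies $h(G)\le2q^q$.

The core of copy $j$ lies in $A_j$ and misses all later copies. By uniformity the weights are symmetric, so arcs between different copies of $G_i$ have weight at least $q^i/2$. There are $q^{q-i}$ copies of $G_i$ in $G$. For each $0\le i<q$, a spanning arborescence therefore has at least $q^{q-i}-1\ge q^{q-i}/2$ arcs of weight at least $q^i/2$. Its weight is at least
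\[\sum_{i=0}^{q-1}\frac{q^{q-i}}2\Bigl(\frac{q^i}2-\frac{q^{i-1}}2\Bigr)\ge\frac{q\cdot q^q}8.\qedhere\]
\end{proof}

\subsection{Hardness of approximation}

For a graph $K$, let $\tau(K)$ be the length of a shortest travelling salesman tour when adjacent vertices have distance $1$ and all other pairs have distance $2$. Karpinski and Schmied \cite{KS} proved that for cubic graphs it is NP-hard to approximate $\tau$ within any factor below $1141/1140$.

\begin{proposition}
For every fixed $k\ge5$ there is an $\varepsilon>0$ such that it is NP-hard to approximate the hydra number of $k$-uniform hypergraphs within $1+\varepsilon$.
\end{proposition}

\begin{proof}
Let $K$ be a simple cubic graph with $\nu$ vertices. For each vertex of $K$ form a body consisting of its three incident edges and $k-3$ private elements. Call the resulting hypergraph $G$. We show that
\[h(G)=(k-2)\nu+\tau(K).\]
Since $\tau(K)\ge\nu$, this implies the proposition.

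An arc of the body graph has weight $k-1$ for adjacent vertices and $k$ otherwise. Realizing a shortest tour gives the upper bound.

For the lower bound, take a hierarchy of cost at most $h(G)$, and let it have $x+1$ cycles. It has $\nu$ links whose cluster is a singleton. Let $y$ of them have cost $k$; the others have cost $k-1$. Each of the $x$ remaining links costs at least $k-3\ge2$, because of the private elements of its target. Thus
\[h(G)\ge(k-1)\nu+y+2x.\]

If $x=0$, the only cycle is a tour of length $\nu+y$. Let $x\ge1$, and split the singleton children of each cycle into maximal consecutive runs. At most $x$ cycles have only singleton children, and each of these gives one run. The other cycles give at most one run per non-singleton child, so at most $x$ runs in total.

Cutting the runs at the links of cost $k$ partitions the vertices of $K$ into at most $2x+y$ paths. These can be joined into a tour of length at most $\nu+y+2x$. In both cases $\tau(K)\le h(G)-(k-2)\nu$.
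\end{proof}

Together with Theorem~\ref{thm:main}, this shows that if $\mathrm P\ne\mathrm{NP}$, then the infimum of the polynomial-time approximation ratios for uniform hypergraphs is a finite constant greater than one. Its value remains to be determined.

\begin{thebibliography}{99}

\bibitem{BF} M.~A. Bender and M.~Farach-Colton. The level ancestor problem simplified. \emph{Theoret. Comput. Sci.}, 321:5--12, 2004.

\bibitem{BBCKM} K.~B\'erczi, E.~Boros, O.~\v{C}epek, P.~Ku\v{c}era, and K.~Makino. Approximating minimum representations of key Horn functions. \emph{SIAM J. Comput.}, 51:116--138, 2022. Lemma numbers refer to arXiv:1811.05160.

\bibitem{BDMT} A.~Bhattacharya, B.~DasGupta, D.~Mubayi, and Gy.~Tur\'an. On approximate Horn formula minimization. In \emph{Proc. ICALP}, pages 438--450, 2010.

\bibitem{BCM} E.~Boros, O.~\v{C}epek, and K.~Makino. A polynomial time approximation for the minimization of implication systems and Horn CNFs. arXiv:2611.20239, 2026.

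\bibitem{BG} E.~Boros and A.~Gruber. Hardness results for approximate pure Horn CNF formulae minimization. \emph{Ann. Math. Artif. Intell.}, 71:327--363, 2014.

\bibitem{Edmonds} J.~Edmonds. Optimum branchings. \emph{J. Res. Nat. Bur. Standards}, 71B:233--240, 1967.

\bibitem{FGM} A.~M. Frieze, G.~Galbiati, and F.~Maffioli. On the worst-case performance of some algorithms for the asymmetric traveling salesman problem. \emph{Networks}, 12:23--39, 1982.

\bibitem{GVY} N.~Garg, V.~V. Vazirani, and M.~Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. \emph{SIAM J. Comput.}, 25:235--251, 1996.

\bibitem{HK} P.~L. Hammer and A.~Kogan. Optimal compression of propositional Horn knowledge bases: complexity and approximation. \emph{Artificial Intelligence}, 64:131--145, 1993.

\bibitem{KS} M.~Karpinski and R.~Schmied. Approximation hardness of Graphic TSP on cubic graphs. ECCC Report TR13-066, 2013.

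\bibitem{Kucera} P.~Ku\v{c}era. Hydras: Complexity on general graphs and a subclass of trees. \emph{Theoret. Comput. Sci.}, 658:399--416, 2017.

\bibitem{Maier} D.~Maier. Minimum covers in the relational database model. \emph{J. ACM}, 27:664--674, 1980.

\bibitem{SST} R.~H. Sloan, D.~Stasi, and Gy.~Tur\'an. Hydras: Directed hypergraphs and Horn formulas. \emph{Theoret. Comput. Sci.}, 658:417--428, 2017. arXiv:1504.07753.

\end{thebibliography}

\end{document}
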